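# Sharp error bounds for conic linear programming relaxations of cone-convex polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of the conic linear programming hierarchy of Chuong and Jeyakumar for every feasible cone-convex polynomial program with a coercive objective. No constraint qualification is assumed. For large degree $k$, the error is at most twice the gain in optimal value obtained by perturbing the data by certain Taylor remainders, taken within distance $O(1/k)$ of a minimizer. If a Lagrange multiplier exists, the error is $O(k^{-\nu})$, where $\nu\ge4$ is the flatness order of the Lagrangian. Under second-order conditions on the data, the optimal values converge finitely even when no multiplier exists. The bound is attained, up to a constant factor, on a family of programs that realizes every rate $k^{-\gamma}$, $\gamma>0$.

*Keywords:* Cone-convex polynomial program; Conic linear programming relaxation; Convergence rate; Sum of squares

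## 1. Introduction

We study the cone-convex polynomial program
$$f^*:=\inf_{x\in\mathbb R^n}\{f(x)\mid G(x)\in-K\}.\tag{P}$$
Here $f$ is a convex polynomial and $K\subset\mathbb R^m$ is a closed convex cone. The polynomial map $G$ is $K$-convex, that is, $sG(x)+(1-s)G(y)-G(sx+(1-s)y)\in K$ for all $x,y$ and $s\in[0,1]$. Suitable choices of $K$ give convex inequality constraints, convex matrix inequalities and $p$th-order cone constraints.

Chuong and Jeyakumar [3] approximate (P) by conic linear programs indexed by a degree $k$, in which the multiplier of $G$ is a constant vector. Their main result [3, Theorem 2.3] is that the optimal values $f_k^*$ tend to $f^*$ if (P) is feasible and $f$ is coercive. It gives no rate. They obtain finite convergence under a further qualification condition. For inequality constraints, the finite convergence theorems in [4,7,8] combine the existence of a Lagrange multiplier with a positive definite Hessian or with SOS-convexity.

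Rates are available from general polynomial optimization. The $O(k^{-2})$ bounds of [5,9,11] were recently improved by Blomenhofer et al. [2]. They announce, with Lean certificates, the worst-case optimal rate $k^{-4}$ on the hypercube and for Archimedean constraints with linearly independent active gradients. Applied to a Lagrangian, [2, Theorem 2.10] gives $f^*-f_k^*=O(k^{-4})$ when a multiplier exists. They also find the rate $k^{-6}$ for one particular polynomial, the Motzkin form.

Under exactly the hypotheses of [3, Theorem 2.3], we prove that
$$0\le f^*-f_k^*\le2\,\omega(C/k)\qquad(k\ge k_0),$$
where $\omega$ is the sensitivity modulus (2.8), and $C,k_0$ do not depend on $K$ or on the coefficients of $G$. This recovers the convergence theorem of [3] and the rate $k^{-4}$ just mentioned, and it goes further in three ways.

- If a multiplier exists, the error is $O(k^{-\nu})$. Here $\nu\ge4$ is the least order of growth of the Lagrangian along the kernel of its Hessian at the minimizer. This improves on $k^{-4}$ whenever $\nu>4$.
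- Without any multiplier, $f_k^*=f^*$ for large $k$ under second-order conditions on $f$ and $G$.
- The bound is sharp for every even $\nu\ge4$, and also for programs on which convergence is arbitrarily slow.

The main step is a Positivstellensatz for convex polynomials whose degree is governed by the radius on which the polynomial is nearly quadratic. Its proof uses the kernel inversion method of [5,9,11]. We combine it with slowly varying weights, an idea borrowed from the analysis around the Fefferman–Phong inequality [6]. The results of [2] are not used.

Section 2 proves the error bound and derives the rates. Section 3 treats finite convergence, and Section 4 proves sharpness.

## 2. Error bounds for conic linear programming relaxations

**Well-posedness.** As in [3], (P) is *well-posed* if it is feasible and $f$ is coercive. We assume this throughout. Fix an optimal solution $\bar x$, a number $\tau\ge f^*$, and a bound $d\ge2$ on the degrees of $f$ and $G$.

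Let $\Sigma$ be the cone of sums of squares of polynomials, and put
$$\mathbf M_k:=\{\sigma_0+\sigma_1(\tau-f)\mid\sigma_0,\sigma_1\in\Sigma,\ \deg\sigma_0\le k,\ \deg(\sigma_1f)\le k\}.$$
Since there is only one generator, $\mathbf M_k\mathbf M_l\subset\mathbf M_{k+l}$. For a polynomial or polynomial map $g$, define
$$R_g(h):=g(\bar x+h)-g(\bar x)-Dg(\bar x)h,\qquad\Delta_g(h):=R_g(h)-D^2g(\bar x)[h,h].$$
Note that $\Delta_g$ subtracts *twice* the quadratic Taylor term.

We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $n$ and $d$ (in Lemma 2.1, on $n$ and $A$). We write $a\approx b$ if $a\lesssim b\lesssim a$.

**Lemma 2.1** (*Slowly Varying Matrix Polynomials*). *Let $A\ge1$ be an integer and let $\rho\ge1$. Let $H$ be a symmetric matrix polynomial of size $n+1$ and degree at most $A\rho$ such that*
$$0\prec H(x)\preceq A(1+|x-y|)^AH(y)\qquad(x,y\in[-\rho,\rho]^n).$$
*Then, with $\tilde x:=(x,1)$, there are $\sigma_I\in\Sigma$ of degree $\lesssim\rho$ such that*
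$$\tilde x^TH(x)\tilde x=\sum_{I\subset\{1,\dots,n\}}\sigma_I\prod_{i\in I}(\rho^2-x_i^2).$$

**Proof.** Substitute $x_i=\rho\cos\vartheta_i$ and regard $H$ as a function of $\vartheta$. Then $H(\vartheta+h)\preceq A(1+\rho|h|)^AH(\vartheta)$. Let $\mathcal T$ be the space of symmetric-matrix-valued trigonometric polynomials of degree at most $A\rho$, with the norm
$$\|U\|:=\min\{s\ge0\mid-sH(\vartheta)\preceq U(\vartheta)\preceq sH(\vartheta)\text{ for all }\vartheta\}.$$
For odd $r$, put $E_r(s):=\sin(rs/2)/(r\sin(s/2))$. This is an even trigonometric polynomial of degree $(r-1)/2$. It satisfies $E_r(0)=1$ and $|E_r(s)|\le\min\{1,\pi/(r|s|)\}$ on $[-\pi,\pi]$.

First take $r\in[\rho,\rho+2]$. For $U\in\mathcal T$ and a vector $\xi$, the trigonometric polynomial $s\mapsto E_r(s)^A\,\xi^TU(\vartheta+se_i)\xi$ has degree $\lesssim\rho$ and modulus $\lesssim\|U\|\,\xi^TH(\vartheta)\xi$. Bernstein's inequality at $s=0$ gives $\|\partial_iU\|\lesssim\rho\|U\|$.

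Now let $r\ge\rho$ be any odd integer, and let $\kappa$ be the multiple of $\prod_iE_r(h_i)^{2A+4}$ with integral one over $[-\pi,\pi]^n$. It is a square, and $\int\kappa(h)|h|^j\,dh\lesssim r^{-j}$ for $j\le A+1$. Hence
$$\|\kappa*U-U\|\lesssim\|U\|\int\kappa(h)\,\rho|h|(1+\rho|h|)^A\,dh\lesssim\frac\rho r\,\|U\|.$$
Choose $r\lesssim\rho$ so that the left side is at most $\|U\|/3$ for all $U\in\mathcal T$. The Neumann series gives $U\in\mathcal T$ with $\kappa*U=H$ and $\|U-H\|\le1/2$. In particular $U\succeq0$. Therefore
$$\tilde x(\vartheta)^TH(\vartheta)\tilde x(\vartheta)=\int\kappa(\vartheta-h)\,\tilde x(\vartheta)^TU(h)\tilde x(\vartheta)\,dh$$
is a sum of squares of trigonometric polynomials of degree $\lesssim\rho$, as one sees by integrating Gram matrices.

Write each of these polynomials as $\sum_Is_I(x)\prod_{i\in I}\sin\vartheta_i$. Averaging its square over all sign changes of the $\vartheta_i$ gives $\sum_Is_I^2\prod_{i\in I}(1-x_i^2/\rho^2)$. This proves the identity on the cube, and hence everywhere. $\square$

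Call a convex polynomial $p$ of degree at most $d$ *normalized* if

- $\varepsilon:=\inf p>0$ and $p(0)\le2\varepsilon$;
- $q(h):=D^2p(0)[h,h]=\sum_i\mu_ih_i^2$ with $\mu_1\ge\dots\ge\mu_n\ge0$;
- $p(h)-p(0)-Dp(0)h-q(h)\le\varepsilon$ for $|h|\le1$.

**Lemma 2.2** (*Growth Estimates*). *A normalized $p$ satisfies, for all $x,h\in\mathbb R^n$,*
$$\varepsilon+q(x)\lesssim p(x),\qquad p(x+h)\lesssim p(x)+(\varepsilon+q(h))(1+|h|)^d.\tag{2.1}$$

**Proof.** For $s\in[0,1]$ we have $0\le p(sx)\le\max\{p(0),p(x)\}\le2p(x)$. So every coefficient of $s\mapsto p(sx)$ has modulus $\lesssim p(x)$. This gives the first estimate, and also $p(sx)\lesssim(1+|s|)^dp(x)$ for all real $s$.

For $|h|\le1$ we have $p(h)\le p(h)+p(-h)\le6\varepsilon+2q(h)$. Hence $p(h)\lesssim(\varepsilon+q(h))(1+|h|)^d$ for all $h$. Finally, $2p(x+h)\le p(2x)+p(2h)\lesssim p(x)+p(h)$. $\square$

For $1\le j\le n+1$, put $x^{(j)}:=(0,\dots,0,x_j,\dots,x_n)$, so that $x^{(n+1)}=0$. Define
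$$V_j(x;\xi):=p(x^{(j)})|\xi|^2+\sum_{i<j}\mu_i\xi_i^2\qquad(\xi\in\mathbb R^j).$$

**Lemma 2.3** (*Local Gram Representations*). *There is $\eta=\eta(n,d)\in(0,1]$ with the following property. Let $p$ be normalized, let $1\le j\le n+1$, and write $u:=(x_1,\dots,x_{j-1})$. There is a quadratic form $A_j(x;\xi)$ in $\xi\in\mathbb R^j$, polynomial of degree at most $d+2$ in $x$, such that $A_j(x;(u,1))=p(x)$ and*
$$|A_j|\lesssim(1+|u|)^dV_j\ \text{ everywhere},\qquad A_j\gtrsim V_j\ \text{ if }|u|_\infty\le\eta.$$

**Proof.** For $j=1$ take $p(x)\xi_1^2$. For $j>1$, write $p=\sum_\beta c_\beta(x^{(j)})u^\beta$ and set $u_j:=1$. List the indices occurring in $u^\beta$ in increasing order, with multiplicity, and append $j,j$. Let $i\le l$ be the first two entries, and replace the factor $u_iu_l$ by $\xi_i\xi_l$. Summing over $\beta$ gives a form $B(x;\xi)$ with $B(x;(u,1))=p(x)$. We take
$$A_j:=B+\Lambda\,p(x^{(j)})\sum_{i<j}(\xi_i-u_i\xi_j)^2,$$
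with $\Lambda=\Lambda(n,d)$ chosen below. The added term vanishes at $\xi=(u,1)$.

Fix $x^{(j)}$. Then $V_j=\sum_{i\le j}s_i^2\xi_i^2$ with $s_1\ge\dots\ge s_j>0$ and $s_j^2=p(x^{(j)})$. Using (2.1) to pass from $x^{(j)}$ to $x$ and back, we get
$$p(x)\approx V_j(x;(u,1))\qquad(|u|_\infty\le1).\tag{2.2}$$

Let $\beta$ have first entries $i\le l$. Consider the box on which $|u_i|\le s_l/s_i$, $|u_r|\le1$ for $l\le r<j$, and the other coordinates of $u$ vanish. There $0\le p\lesssim s_l^2$ by (2.2). The monomial $u^\beta$ involves only variables of this box, and it is linear in $u_i$ if $i<l$. Rescaling the box to a unit cube gives $|c_\beta|\lesssim s_is_l$.

Put $\zeta_i:=s_i\xi_i$, so that $V_j=|\zeta|^2$. In these variables, the matrix entries of $B$ are polynomials in $u$ of degree at most $d$ with coefficients of modulus $\lesssim1$. The same holds for the added term, which equals $\Lambda\sum_{i<j}(s_j\zeta_i/s_i-u_i\zeta_j)^2$. This proves the upper bound.

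Let $B^0(\zeta)$ be the form $B$ at $u=0$, and put $e(\zeta):=\max_{i<j}s_j|\zeta_i|/s_i$. By (2.2) and the coefficient bound, there are $c,\eta_0>0$, depending only on $n,d$, such that $B^0(\zeta)\ge c|\zeta|^2$ whenever $\zeta=(s_1u_1,\dots,s_{j-1}u_{j-1},s_j)$ and $|u|_\infty\le\eta_0$. By homogeneity, this inequality holds on the cone $e(\zeta)\le\eta_0|\zeta_j|$.

Any $\zeta$ can be moved into this cone by increasing $|\zeta_j|$ by at most $e(\zeta)/\eta_0$. Hence, for a suitable $\Lambda$,
$$B^0(\zeta)\ge\tfrac c2|\zeta|^2-\Lambda e(\zeta)^2\qquad\text{for all }\zeta.$$
So $A_j\ge\frac c2|\zeta|^2$ at $u=0$. The coefficient bound then gives $A_j\ge\frac c4|\zeta|^2$ for $|u|_\infty\le\eta$, if $\eta$ is small enough. $\square$

We now join these local representations into one exact certificate.

**Proposition 2.4** (*Positivstellensatz for Convex Polynomials*). *There are $C,k_0>0$, depending only on $n,d,f,\tau$, with the following property. Let $k\ge k_0$, and let $p$ be a convex polynomial of degree at most $d$ such that*
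$$\varepsilon:=\inf p>0,\qquad p(\bar x)\le2\varepsilon,\qquad\Delta_p(h)\le\varepsilon\ \text{ for }|h|\le C/k.$$
*Then $p\in\mathbf M_k$.*

**Proof.** *Step 1: normalization.* The set $\{f\le\tau\}$ is compact. By Putinar's theorem [10], every polynomial positive on it lies in some $\mathbf M_k$. Fix $r>0$ and $k_1$ with $r^2-|x|^2\in\mathbf M_{k_1}$. Then $|\bar x|\le r$. For every unit vector $e$, the polynomial $4r^2-\langle e,x-\bar x\rangle^2$ is $2(r^2-|x|^2)$ plus a nonnegative quadratic, so it lies in $\mathbf M_{k_1}$.

Suppose that $\Delta_p(h)\le\varepsilon$ for $|h|\le\delta$, where $0<\delta\le2r$. Move $\bar x$ to the origin, rotate, and take $\delta$ as the unit of length, so that $p$ becomes normalized. In the new coordinates $\rho^2-x_i^2\in\mathbf M_{k_1}$, where $\rho:=2r/\delta\ge1$. We shall write $p=\tilde x^TH\tilde x$ with $H$ as in Lemma 2.1. From now on $x\in[-\rho,\rho]^n$.

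*Step 2: a partition of unity.* Let $\ell\in[4\rho,4\rho+2]$ be odd, and let $T_\ell$ be the Chebyshev polynomial. Put
$$S:=-T_\ell(\mathrm i/\rho)^2=\sinh^2\!\big(\ell\operatorname{arsinh}(1/\rho)\big)\ge2\ell^2/\rho^2,\qquad J(s):=\frac{1+T_\ell(s/\rho)^2/S}{1+s^2}.$$
The numerator vanishes at $\pm\mathrm i$, so $J$ is an even polynomial with $J(0)=1$. Since $|T_\ell(y)|\le\min\{1,\ell|y|\}$ on $[-1,1]$, for $|s|\le\rho$ we have
$$\frac1{1+s^2}\le J(s)\le\frac2{1+s^2},\qquad\frac{s^2}{2(1+s^2)}\le1-J(s)\le\frac{s^2}{1+s^2}.\tag{2.3}$$

Let $N\ge\max\{2d,\eta^{-2}\}$ be an integer. Until $N$ is fixed in Step 5, implied constants do not depend on it. Put $x_{n+1}:=1$, $J_j:=J(x_j)$ and $\Pi_j:=J_1\cdots J_{j-1}$, with $\Pi_1=1$. Define the polynomials $\gamma_j:=(1-J_j^N)/x_j^2$ for $j\le n$, and $\gamma_{n+1}:=1$. By (2.3) and telescoping,
$$J_j/4\le\gamma_j\le NJ_j,\qquad\sum_{j=1}^{n+1}\Pi_j^N\gamma_jx_j^2=1.\tag{2.4}$$

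*Step 3: the weights.* Put $\mu_{n+1}:=0$ and
$$P_j:=\mu_j+p(x^{(j)}),\qquad w_j:=P_jJ_j\Pi_j^d>0,\qquad W:=\sum_{j=1}^{n+1}w_j\xi_j^2.$$
If $h_1=\dots=h_{i-1}=0$, then $q(h)\le\mu_i|h|^2$. So (2.1) gives, for every $y$,
$$\mu_i+p(y+h)\lesssim(\mu_i+p(y))(1+|h|)^{2d}.\tag{2.5}$$
Together with (2.3), this shows that $w_j(x)\lesssim(1+|x-y|)^{A_0}w_j(y)$ on the cube, for some $A_0=A_0(n,d)$. For $i\le j$, taking $h=\pm(x^{(i)}-x^{(j)})$ in (2.5) gives
$$(\Pi_j/\Pi_i)^dP_i\lesssim\mu_i+p(x^{(j)})\lesssim(\Pi_i/\Pi_j)^dP_i,\qquad\text{and hence}\quad\frac{w_j}{J_j}\lesssim\frac{w_i}{J_i}.\tag{2.6}$$

*Step 4: the matrix and its upper bound.* Define $H$ by $\xi^TH\xi:=B_0+B_1+\dots+B_{n+1}$, where
$$B_0:=\sum_{j<l\le n+1}J_jw_l(x_j\xi_l-x_l\xi_j)^2,\qquad B_j:=\Pi_j^N\gamma_j\,A_j\big(x;(x_j\xi_1,\dots,x_j\xi_{j-1},\xi_j)\big).$$
At $\xi=\tilde x$ we have $B_0=0$ and $B_j=\Pi_j^N\gamma_jx_j^2\,p$. Thus $\tilde x^TH\tilde x=p$ by (2.4).

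From $J_ix_i^2\le2$ and (2.6) we obtain $J_jw_lx_l^2\lesssim w_j$ for $j<l$. So $0\le B_0\lesssim W$. The same inequalities give
$$J_j\,V_j\big(x;(x_j\xi_1,\dots,x_j\xi_{j-1},\xi_j)\big)\lesssim\Pi_j^{-d-1}W.$$
In Lemma 2.3 we have $(1+|u|)^d\lesssim\Pi_j^{-d/2}$. Therefore
$$|B_j|\lesssim N\,\Pi_j^{N-2d}\,W\qquad(1\le j\le n+1).\tag{2.7}$$

*Step 5: the lower bound.* If $|x_i|\le\eta$ for all $i<j$, then $B_j\ge0$ by Lemma 2.3. Otherwise $\Pi_j\le1-\eta^2/4$ by (2.3), and (2.7) shows that $|B_j|/W$ is exponentially small in $N$.

Now let $j$ be the first index with $x_j^2\ge1/N$. It exists because $x_{n+1}=1$. For $i<j$ we have $|x_i|\le\eta$ and $J_i^N\ge(1+1/N)^{-N}\ge1/3$, so $\Pi_j^N\approx1$. Also $J_jx_j^2\ge1/(N+1)$, and $p(x^{(j)})\gtrsim P_j/N$ by the first estimate in (2.1). Lemma 2.3 and (2.6) therefore give
$$B_j\gtrsim N^{-1}\sum_{i\le j}w_i\xi_i^2.$$
For $l>j$, multiply the inequality $x_j^2\xi_l^2\le2(x_j\xi_l-x_l\xi_j)^2+2x_l^2\xi_j^2$ by $J_jw_l$. This yields $w_l\xi_l^2\lesssim N(B_0+w_j\xi_j^2)$. Consequently $W\lesssim N^2(B_0+B_j)$, and
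$$\xi^TH\xi\ge\big(c_1N^{-2}-c_2N(1-\eta^2/4)^{N-2d}\big)W,$$
where $c_1,c_2>0$ depend only on $n,d$. Fix $N=N(n,d)$ so that the bracket is positive.

Then $\xi^TH\xi\approx W$ on the cube and $\deg H\lesssim\rho$. By Step 3, Lemma 2.1 applies with $A=A(n,d)$. It gives $p\in\mathbf M_k$ whenever $k\ge C_1\rho+nk_1$, where $C_1=C_1(n,d)$.

Take $C:=4C_1r$ and $k_0:=\max\{2nk_1,2C_1,d\}$. For $k\ge k_0$ and $\delta=C/k$ we have $\rho=k/(2C_1)\ge1$ and $C_1\rho+nk_1\le k$, as required. $\square$

**The relaxations.** Let $K^*$ be the dual cone of $K$, and put $L_\lambda:=f+\langle\lambda,G\rangle$. For $k\ge d$, the relaxation introduced in [3] is
$$f_k^*:=\sup\{t\mid L_\lambda-t\in\mathbf M_k,\ \lambda\in K^*,\ t\in\mathbb R\}.\tag{P$_k$}$$

**The sensitivity modulus.** Let $v(b):=\inf\{f(x)\mid G(x)-b\in-K\}$ be the value function of (P). Let $\mathcal C_\delta$ be the convex hull of $\{(\Delta_f(h),\Delta_G(h))\mid|h|\le\delta\}$. It is compact and contains the origin. Define
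$$\omega(\delta):=\sup\{a+f^*-v(b)\mid(a,b)\in\mathcal C_\delta\}\in[0,\infty).\tag{2.8}$$
This is the largest decrease of the optimal value caused by replacing $(f,G)$ with $(f-a,G-b)$, where $(a,b)\in\mathcal C_\delta$.

**Theorem 2.5** (*Error Bound without Constraint Qualification*). *Let (P) be well-posed and let $\tau\ge f^*$. There are $C,k_0>0$, depending only on $n,d,f,\tau$, such that*
$$0\le f^*-f_k^*\le2\,\omega(C/k)\qquad\text{for all }k\ge k_0.$$
*Moreover, $\omega(\delta)\to0$ as $\delta\to0$.*

**Proof.** Evaluating a feasible certificate of (P$_k$) at $\bar x$ gives $f_k^*\le f^*$.

Take $C,k_0$ from Proposition 2.4. Let $\delta:=C/k$ and $\varepsilon>\omega(\delta)$. We adapt the separation argument of [3, Lemma 2.1]. The convex set
$$\Omega:=\{(s,y)\mid f(x)\le s\text{ and }y\in G(x)+K\text{ for some }x\}$$
is closed, because $f$ is coercive. Since $\varepsilon>\omega(\delta)$, it does not meet the compact convex set $(f^*-\varepsilon,0)+\mathcal C_\delta$. Strong separation gives $(\lambda_0,\lambda)\in\mathbb R_+\times K^*$ such that
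$$\lambda_0f(x)+\langle\lambda,G(x)\rangle>\lambda_0(f^*-\varepsilon+a)+\langle\lambda,b\rangle\qquad(x\in\mathbb R^n,\ (a,b)\in\mathcal C_\delta).$$
The choice $x=\bar x$, $(a,b)=0$ rules out $\lambda_0=0$, so we may take $\lambda_0=1$. With $\underline L:=\inf L_\lambda$, we obtain
$$f^*-\varepsilon+\Delta_{L_\lambda}(h)\le\underline L\le L_\lambda(\bar x)\le f^*\qquad(|h|\le\delta).$$
Thus $\underline L\ge f^*-\varepsilon$, and $\Delta_{L_\lambda}(h)\le\varepsilon$ for $|h|\le\delta$. The convex polynomial $p:=L_\lambda-\underline L+\varepsilon$ therefore satisfies the hypotheses of Proposition 2.4. Hence $f_k^*\ge\underline L-\varepsilon\ge f^*-2\varepsilon$. Letting $\varepsilon\downarrow\omega(\delta)$ proves the bound.

If $\omega(\delta)\not\to0$, there are $c>0$, $b_i\to0$ and $x_i$ with $G(x_i)-b_i\in-K$ and $f(x_i)\le f^*-c$. By coercivity, $(x_i)$ has a limit point. This point is feasible and has value below $f^*$, which is impossible. $\square$

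To obtain explicit rates, define the *flatness order* $\nu(g)$ of a convex polynomial $g$ as the least degree of a nonzero homogeneous part of $R_g$ restricted to $\ker\nabla^2g(\bar x)$. Put $\nu(g):=\infty$ if this restriction is zero. This happens, for example, if $\nabla^2g(\bar x)\succ0$ or $\deg g\le2$. Since $R_g\ge0$, a finite flatness order is even and at least $4$. We read $\delta^\infty$ and $k^{-\infty}$ as $0$.

**Lemma 2.6** (*Size of the Remainder*). *If $g$ is a convex polynomial, then $\max_{|h|\le\delta}\Delta_g(h)=O(\delta^{\nu(g)})$ as $\delta\to0$.*

**Proof.** Let $q(h):=D^2g(\bar x)[h,h]$. Write $h=y+z$, where $z\in\ker\nabla^2g(\bar x)$ and $y$ is orthogonal to this kernel. By convexity,
$$R_g(h)\le\tfrac23R_g(\tfrac32y)+\tfrac13R_g(3z)=\tfrac34q(y)+O(|y|^3)+\tfrac13R_g(3z).$$
We have $q(h)=q(y)$, and $q$ is positive definite in $y$. So $\Delta_g(h)\le\frac13R_g(3z)$ for small $h$. $\square$

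A *Lagrange multiplier* is a vector $\bar\lambda\in K^*$ with $\inf L_{\bar\lambda}=f^*$. One exists, for instance, under the Slater condition.

**Corollary 2.7** (*Convergence Rates*). *Let (P) be well-posed.*

(i) *If $\bar\lambda$ is a Lagrange multiplier, then $f^*-f_k^*=O(k^{-\nu(L_{\bar\lambda})})$.*

(ii) *If $K=\mathbb R^m_+$, then for some $c>0$ and all large $k$,*
$$f^*-f_k^*\le ck^{-\nu(f)}+2\big(f^*-v(ck^{-\nu(G_1)},\dots,ck^{-\nu(G_m)})\big).$$

(iii) *Suppose that $v(b)\ge f^*-c|b|^\theta$ for small $b$, where $c>0$ and $0<\theta\le1$. Such $c,\theta$ exist whenever $K$ is semialgebraic. Let $\nu\ge4$ be even, and suppose that the derivatives of $f$ and $G$ of every even order $j$ with $4\le j<\nu$ vanish at $\bar x$. Then $f^*-f_k^*=O(k^{-\nu\theta})$.*

**Proof.** (i) We have $v(b)\ge f^*-\langle\bar\lambda,b\rangle$. Hence $\omega(\delta)\le\max_{|h|\le\delta}\Delta_{L_{\bar\lambda}}(h)$, and Lemma 2.6 applies.

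(ii) Apply Lemma 2.6 to $f$ and to each $G_i$, and use that $v$ is nonincreasing in each coordinate.

(iii) Put $F:=(f,G)$. Convexity gives $R_F(-h)\in\mathbb R_+\times K$, and
$$\Delta_F(h)+R_F(-h)=F(\bar x+h)+F(\bar x-h)-2F(\bar x)-D^2F(\bar x)[h,h]=O(|h|^\nu).$$
So each $(a,b)\in\mathcal C_\delta$ satisfies $a\le O(\delta^\nu)$ and $b\in b'-K$ for some $b'=O(\delta^\nu)$. Since $v(b)\ge v(b')$, we get $\omega(\delta)=O(\delta^{\nu\theta})$.

If $K$ is semialgebraic, so is the function $s\mapsto f^*-\inf_{|b|\le s}v(b)$. It tends to $0$ with $s$, by the last paragraph of the proof of Theorem 2.5. It is therefore $O(s^\theta)$ for some $\theta\in(0,1]$. $\square$

For $\nu=4$, the condition on derivatives in (iii) is empty. Thus well-posed convex matrix programs, and well-posed $p$th-order cone programs with rational $p$, always have a polynomial rate. This case of (iii) can also be deduced from [2, Theorem 2.10].

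## 3. Finite convergence of conic linear programming relaxations

By Theorem 2.5, the hierarchy reaches $f^*$ at a finite level as soon as $\omega$ vanishes at one positive radius.

**Theorem 3.1** (*Finite Convergence of Optimal Values*). *Let (P) be well-posed. Then $f_k^*=f^*$ for all large $k$ under either of the following conditions.*

(a) *There is a Lagrange multiplier $\bar\lambda$ with $\nu(L_{\bar\lambda})=\infty$.*

(b) *$\nu(f)=\infty$, and $\Delta_G(h)\in-K$ for all small $h$.*

*The condition on $G$ in* (b) *holds in each of these cases:*

1. *$\deg G\le2$;*
2. *$D^2G(\bar x)[h,h]\in\operatorname{int}K$ for all $h\ne0$;*
3. *$K=\mathbb R^m_+$ and $\nu(G_i)=\infty$ for all $i$.*

**Proof.** Part (a) is Corollary 2.7(i). Under (b), Lemma 2.6 gives $\mathcal C_\delta\subset-(\mathbb R_+\times K)$ for small $\delta$. Since $v(b)\ge f^*$ for $b\in-K$, we get $\omega(\delta)=0$.

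In case 1, $\Delta_G=-R_G$ takes values in $-K$. In case 2, use $\Delta_G(h)=-\frac12D^2G(\bar x)[h,h]+O(|h|^3)$ and the compactness of the unit sphere. Case 3 follows from Lemma 2.6. $\square$

Part (a) is close to the Hessian criteria of [4,7]. Part (b) needs no constraint qualification and no multiplier. It concerns values only, since attainment of the value $f^*$ in (P$_k$) cannot be expected without a multiplier; compare [7, Theorem 3.4].

Blekherman [1] showed that for every even $\nu\ge4$ there are convex forms of degree $\nu$, in sufficiently many variables, that are not sums of squares. Adding a small multiple of the $\nu$th power of the norm makes such a form positive definite and preserves both properties. From now on, $\varphi$ denotes such a positive definite form.

**Example 3.2** (*No Lagrange Multiplier*). Let $K=\mathbb R_+$ and $f(x)=|x-e_1|^2$. For both constraints below, the feasible set is $\{0\}$ and $f^*=1$. There is no multiplier, because $\nabla G(0)=0\ne\nabla f(0)$.

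If $G(x)=|x|^2+\varphi(x)$, Theorem 3.1(b) gives $f_k^*=1$ for large $k$. This holds although $L_\lambda-t$ is not a sum of squares for any $\lambda>0$ and any $t$.

If $G=\varphi$, Corollary 2.7(iii) applies with $\theta=1/\nu$ and gives the error $O(1/k)$ for every $\nu$. A uniform fourth-order estimate would give only $O(k^{-4/\nu})$.

## 4. Sharpness of the error bound

The next lemma quantifies the familiar obstruction coming from lowest-degree forms (see [4] and [7, Example 3.1]). The use of derivative inequalities for such lower bounds goes back to Stengle [12]. Analogous bounds for the Motzkin and Choi–Lam forms on the cube are stated in [2, Theorems 2.15 and 2.17].

**Lemma 4.1** (*Lower Bound for Forms*). *For each $\tau_0>0$ there is $c_0>0$ with the following property. If $\varphi+\varepsilon=\sigma_0+\sigma_1(\tau'-\varphi)$, where $\tau'\ge\tau_0$, $k\ge1$, and $\sigma_0,\sigma_1\in\Sigma$ have degree at most $k$, then $\varepsilon\ge c_0k^{-\nu}$.*

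**Proof.** Evaluating at the origin gives $0\le\tau_0\sigma_1(0)\le\varepsilon$. Suppose that $k^\nu\varepsilon\to0$ along a sequence of such identities. Put
$$\sigma:=\sigma_0+\tau'\sigma_1=\varepsilon+(1+\sigma_1)\varphi.$$
On a fixed ball $|z|\le r$ on which $\varphi\le\tau_0/2$, we have $\sigma\le2(\varphi+\varepsilon)$. Write $k^\nu\sigma(y/k)=|S(y)|^2$ with a vector $S$ of polynomials. Then $|S(y)|=O((1+|y|)^{\nu/2})$ for $|y|\le rk$, uniformly along the sequence.

For unit vectors $e,w$ and odd $\ell\in\{k,k+1\}$, put
$$g(s):=\langle w,S(rkse)\rangle,\qquad\chi(s):=\big(T_\ell(s)/(\ell s)\big)^{\nu/2}.$$
The polynomials $\chi$ and $g\chi$ have degree $O(k)$ and are uniformly bounded on $[-1,1]$. By Bernstein's inequality, their $j$th derivatives at $0$ are $O(k^j)$ for $j\le\nu$. Since $|\chi(0)|=1$, Leibniz's rule and induction give $g^{(j)}(0)=O(k^j)$. Thus the coefficient vectors of $S$ of degree at most $\nu$ stay bounded.

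Pass to a subsequence along which the Gram matrices of these vectors converge. The part of $|S|^2$ of degree at most $\nu$ is $k^\nu\varepsilon+(1+\sigma_1(0))\varphi$, which tends to $\varphi$. The limiting Gram matrix therefore defines a sum of squares whose lowest homogeneous part is $\varphi$. This forces $\varphi\in\Sigma$, a contradiction. $\square$

**Theorem 4.2** (*Exact Order of Convergence*). *Let (P) be well-posed with $f$ and $G$ of degree at most two, and let $v$ be its value function. Let $e\in K$ and $\tau>f^*$, and put $\psi(s):=s+f^*-v(se)$ for $s\ge0$. The program*
$$\inf_{x,z}\{f(x)+\varphi(z)\mid G(x)+\varphi(z)e\in-K\}\tag{4.1}$$
*is well-posed and cone-convex, with value $f^*$. Its relaxation values $f_k^*$ and its modulus $\omega$ satisfy*
$$f^*-f_k^*=\Theta\big(\omega(1/k)\big)=\Theta\big(\psi(k^{-\nu})\big)\qquad(k\to\infty).$$

**Proof.** Since $\varphi$ is convex and positive definite and $e\in K$, program (4.1) is well-posed and cone-convex. Replacing $z$ by $0$ preserves feasibility and does not increase the objective. So its value function is again $v$, and $(\bar x,0)$ is optimal.

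The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$. Hence $\psi(cs)=\Theta(\psi(s))$ for every fixed $c>0$.

The remainder of the data of (4.1) at the displacement $(h,z)$ is $\varphi(z)(1,e)-(R_f(h),R_G(h))$, and $(R_f(h),R_G(h))\in\mathbb R_+\times K$. It follows that
$$\omega(\delta)=\psi\Big(\delta^\nu\max_{|z|=1}\varphi(z)\Big).$$
Theorem 2.5 now gives the upper bound.

For the lower bound, take $c_0$ from Lemma 4.1 with $\tau_0:=\tau-f^*$. Put $s:=c_0k^{-\nu}$, and let $x_s$ attain $v(se)$. Then $f(x_s)\le f^*$. Let $(t,\lambda)$ be feasible for the $k$th relaxation of (4.1). Substituting $x=x_s$ in its certificate gives
$$(1+\langle\lambda,e\rangle)\varphi+v(se)+\langle\lambda,G(x_s)\rangle-t=\sigma_0+\sigma_1\big(\tau-f(x_s)-\varphi\big).$$
Divide by $1+\langle\lambda,e\rangle\ge1$ and apply Lemma 4.1. This yields
$$v(se)+\langle\lambda,G(x_s)\rangle-t\ge s(1+\langle\lambda,e\rangle).$$
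Since $\langle\lambda,G(x_s)\rangle\le s\langle\lambda,e\rangle$, we conclude that $t\le v(se)-s$. Therefore $f^*-f_k^*\ge\psi(c_0k^{-\nu})$. $\square$

**Example 4.3** (*Every Flatness Order*). Take $x\in\mathbb R$, $f(x)=x^2$, $G=-1$, $K=\mathbb R_+$ and $e=0$. Then (4.1) satisfies the Slater condition. Its Lagrangian at the multiplier $0$ has flatness order $\nu$, and its error is $\Theta(k^{-\nu})$. So Corollary 2.7(i) is sharp for every even $\nu\ge4$.

**Example 4.4** (*Prescribed Rates*). Let $\psi_0:[0,\infty)\to[0,1]$ be continuous, concave, nondecreasing and not identically zero, with $\psi_0(0)=0$. Let $K\subset\mathbb R^3$ be the closed cone generated by $\{(1,x,s)\mid s\ge0,\ x\le\psi_0(s)\}$. Take
$$f(x)=(x-1)^2,\qquad G(x)=-(1,x,0),\qquad e=(0,0,1)\in K.$$
Then $v(se)=(1-\psi_0(s))^2$, so the error for (4.1) is $\Theta(\psi_0(k^{-\nu}))$.

For any $\gamma>0$, the choice $\nu\ge\gamma$ and $\psi_0(s)=\min\{1,s^{\gamma/\nu}\}$ gives the rate $\Theta(k^{-\gamma})$. Choosing $\psi_0$ to tend to zero slowly makes convergence as slow as desired, already for quartic data. Thus well-posedness alone implies no universal rate, while Theorem 2.5 gives the correct order in each of these examples.
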